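\documentclass[10pt]{amsart}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\setlist[enumerate,1]{label={\upshape(\alph*)}}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\PP}{\mathsf{P}}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\width}{width}

\begin{document}

\title{Ergodic optimization of random Haar series with polynomial decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the maximizing measures of a random Haar series on the full shift whose coefficients of level $n$ are independent and of size $n^{-\alpha}$. We prove that if $\alpha$ is large enough, then almost surely the maximizing measure is unique and periodic. This remains true after adding any function whose variations decay like $n^{-\alpha}$, but for no slower power. Earlier probabilistic results required at least H\"older regularity, and in our range periodic optimization is not even dense in the ambient Banach spaces. We also find a phase transition: a periodic maximizing measure exists with probability zero if $\alpha\le 3/2$, and with positive probability if $\alpha>3/2$. The main proof is a renormalization scheme that confines the maximizing measure to subshifts of finite type of smaller and smaller complexity.
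\end{abstract}

\maketitle

\section{Introduction}

\subsection{How much regularity does typical periodicity need?}

An invariant probability measure of a dynamical system is \emph{maximizing} for a continuous function $f$ if no other invariant probability gives $f$ a larger integral. The function has \emph{property $\PP$} if some maximizing measure is carried by a periodic orbit. Hunt and Ott \cite{HO} conjectured that, for chaotic systems, a regular function chosen at random has this property almost surely. Yuan and Hunt \cite{YH} formulated a topological counterpart, which Contreras \cite{Co} proved for Lipschitz functions over expanding maps.

The first general result on the probabilistic side is due to Bochi and Zhang \cite{BZ}. They added to a given function on the full shift a Haar series with independent uniform coefficients, that is, a random point of a \emph{Hilbert brick}. They obtained property $\PP$ almost surely under a doubly exponential decay assumption, and asked how far that assumption can be relaxed. Ding, Li and Zhang \cite{DLZ} reached decay rates of the form $e^{-cn^2}$. Recently Hao, Koval and Li \cite{HKL} reached exponential rates, and so settled the H\"older case on subshifts of finite type. Smooth functions over analytic expanding circle maps were treated by Gao, Shen and Zhang \cite{GSZ}.

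All these theorems assert that property $\PP$ is prevalent, in the sense of \cite{HSY}, in some Banach space. Prevalence implies denseness, so they cannot be extended to spaces where denseness fails. It does fail for functions whose variations decay like $n^{-\gamma}$. This was proved by Jiang, Li and Sun \cite{JLS} for $\gamma<2$, and Theorem~\ref{t.sharp} below covers all larger exponents. Such functions correspond to lattice gases with power-law interactions; see \cite{EM} for the problem of typical ground states in that language.

The random series of \cite{BZ} still make sense when their coefficients decay polynomially, and so does the question of Hunt and Ott. Our main result is that the answer remains positive for large exponents. Thus almost sure periodicity survives in a range of regularity where generic periodicity is false. For small exponents it breaks down too.

\subsection{Precise statements}

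Let $\sigma$ be the shift on $\Omega\coloneqq\{0,1\}^\N$. For a finite word $\omega$, possibly empty, let $|\omega|$ be its length, $[\omega]$ its cylinder, and
$h_\omega\coloneqq(\chi_{[\omega0]}-\chi_{[\omega1]})/2$
its \emph{Haar function}. Let $\var_n f$ be the largest oscillation of $f$ on a cylinder of level $n$. We denote by $V^\gamma$ the Banach space of functions with
\[
\|f\|_\gamma\coloneqq\|f\|_\infty+\sup_{n\ge0}\,(n+1)^\gamma\var_n f<\infty .
\]
A function is \emph{locked} in $V^\gamma$ if a single periodic measure is the unique maximizing measure for all functions in a neighborhood of it.

Fix $\alpha>1$, and let $(\xi_\omega)$ be independent random variables, uniform on $[-1,1]$. Our random function is
\begin{equation}\label{e.g}
g\coloneqq\sum_\omega b_\omega\,\xi_\omega\,h_\omega,\qquad b_\omega\coloneqq(|\omega|+1)^{-\alpha}.
\end{equation}
Its law is the measure of \cite{BZ} on the Hilbert brick with gauge $(b_\omega)$. Every realization of $g$ belongs to $V^{\alpha-1}$.

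\begin{theorem}\label{t.main}
Let $\alpha\ge10^4$ and $f_0\in V^\alpha$. Then almost surely $f_0+g$ has a unique maximizing measure, and this measure is periodic. Moreover, $f_0+g$ is almost surely locked in $V^\gamma$ for every $2<\gamma\le\alpha-1$.
\end{theorem}

We have not tried to optimize the number $10^4$. Some lower bound on $\alpha$ is necessary, and we can locate the exponent at which periodic maximizing measures first appear.

\begin{theorem}\label{t.transition}
\leavevmode
\begin{enumerate}
\item If $1<\alpha\le3/2$ and $f_0\in V^\alpha$, then almost surely $f_0+g$ has no periodic maximizing measure.
\item If $\alpha>3/2$, then $g$ has property $\PP$ with positive probability.
\end{enumerate}
\end{theorem}

For $3/2<\alpha<10^4$ we do not determine whether this probability equals one.

The next result shows that the hypothesis on $f_0$ in Theorem~\ref{t.main} is optimal among power laws.

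\begin{theorem}\label{t.sharp}
Let $\alpha>2$ and $1<\gamma<\alpha$. There exists $f_1\in V^\gamma$ such that almost surely, for all sufficiently large $B$, no function $Bf_1+g+h$ with $\|h\|_\gamma\le1$ has property $\PP$. The same holds with $g$ replaced by $0$.
\end{theorem}

So for $f_0=Bf_1$ the probability of property $\PP$ tends to zero as $B\to\infty$. Also, property $\PP$ is not dense in any of the spaces $V^\gamma$ with $\gamma>1$.

\subsection{Main ideas of the proof of Theorem~\ref{t.main} and organization of the paper}

The method of \cite{BZ,DLZ} is to find a truncation of the Haar series whose best cycle leads by more than the tail of the series can make up. With polynomial decay the tail is as important as the last levels kept, and the problem looks the same at all scales. We therefore aim only at a lower bound for the probability of property $\PP$ that is uniform under conditioning on any number of initial levels. L\'evy's zero--one law does the rest.

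To obtain the bound, we confine a maximizing measure to a subshift of finite type, called a \emph{container}, whose complexity at scale $n$ is measured by a single number $a$ (Section~\ref{s.containers}). Our estimates lose powers of $a$, but nothing that grows with $n$. There are two cases. If no short periodic orbit is nearly optimal, then with high probability the maximizing measure is periodic. If there is such an orbit, it defines a new container, at a larger scale, with $a$ replaced by $a^{1/20}$. Once $a$ is bounded, a change of probability of bounded cost makes the short orbit optimal.

Several ingredients have antecedents. The surgery of Section~\ref{s.surgery} is standard for functions with the Walters property \cite{Bo}. Anti-concentration of the maximum was brought to this problem in \cite{DLZ}; our version (Section~\ref{s.isolation}) compares the maximum before and after a small resampling, a device familiar for Gaussian fields \cite{Ch,El}. The principle that competing orbits must have the same word statistics, which underlies Section~\ref{s.orbits}, is central in \cite{HKL}, as is a reduction to subshifts of small entropy. The final perturbation is of the kind used in \cite{YH,QS,Co}.

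Theorem~\ref{t.main} is proved in Section~\ref{s.proof}, and the other two theorems in Section~\ref{s.negative}. Section~\ref{s.questions} lists some open problems.

\section{Random Haar series on subshifts of finite type}\label{s.containers}

A \emph{scale} is one of the numbers $1,2,4,\dots$ A \emph{$k$-word} is a word of length $k$, and $x_{[i,j)}\coloneqq x_i\cdots x_{j-1}$. A word \emph{occurs} in a subset of $\Omega$ if it occurs in one of its points. Angle brackets denote integration, and $S_jF\coloneqq\sum_{i<j}F\circ\sigma^i$. Let $A_rF$ be the Haar series of $F$ truncated to $|\omega|<r$. It is obtained by averaging $F$ over the cylinders of level $r$, so $\|F-A_rF\|_\infty\le\var_rF$. Let $\cF_n$ be the $\sigma$-algebra generated by the $\xi_\omega$ with $|\omega|<n$.

Let $n$ be a scale and $a\ge1$. An \emph{$(n,a)$-container} is a nonempty closed set $X=\sigma X\subset\Omega$ with the following properties:
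\begin{enumerate}
\item a sequence belongs to $X$ whenever all its $n$-words occur in $X$;
\item for each integer $t\ge1$ there is a set of at most $e^{at}$ points of $X$ such that every $tn$-word of $X$ occurs in one of them at a position less than $n$;
\item $X$ has no periodic orbit of period less than $n/a$.
\end{enumerate}
For example, $\Omega$ is an $(n,n)$-container. By (a) and (c),
\begin{equation}\label{e.sep}
\text{two occurrences of an $n$-word in a point of $X$ are at least $n/a$ apart.}
\end{equation}
Given a container and a scale $s\ge n$, we write
\[
Q_s\coloneqq as/n .
\]

Condition (b) will be checked by means of the following observation.

\begin{lemma}\label{l.count}
Let $Y=\sigma Y$ be a subshift. Suppose that all its $2n$-words occur in a word $W$ of length at most $Kn$, in which no $n$-word occurs more than $K$ times. Then for each $t\ge1$ there is a set of at most $K^{t+1}$ points of $Y$ such that every $tn$-word of $Y$ occurs in one of them at a position less than $n$.
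\end{lemma}

\begin{proof}
Mark the $n$-words of $W$ that start at multiples of $n$. Every $2n$-word of $Y$ contains a marked word at some position in $[1,n]$. Extending a given $tn$-word to both sides, we see that it occurs, at a position less than $n$, in a $(t+1)n$-word of $Y$ that begins with a marked word. There are at most $K$ marked words, and each $n$-word has at most $K$ continuations by $n$ symbols.
\end{proof}

For a scale $s$, put
\[
g_s\coloneqq\sum_{s\le|\omega|<2s}b_\omega\xi_\omega h_\omega,\qquad
M_s(X)\coloneqq\max_{x\in X,\ j\le2s}|S_jg_s(x)| .
\]
The function $g_s$ depends on $2s$ coordinates. We will use the following standard consequence of Hoeffding's lemma \cite[Chapter~2]{BLM}. Suppose the $\xi_\omega$ are independent and centered, and each takes values in an interval of length $2$. If $L_1,\dots,L_k$ are linear forms $\sum c_\omega\xi_\omega$ with $\sum c_\omega^2\le v$, then
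\begin{equation}\label{e.max}
\E\max_i|L_i|\le\sqrt{2v\log(2k)} .
\end{equation}

\begin{lemma}\label{l.sup}
For any $\xi_\omega$ as in \eqref{e.max}, any $(n,a)$-container $X$ and any scale $s\ge n$, we have $\E M_s(X)\le CQ_s\,s^{1-\alpha}$, where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
The sums defining $M_s(X)$ depend on $x_{[0,4s)}$ only. By (b), $M_s(X)$ is at most twice the maximum of $|S_jg_s(y)|$ over $j\le4s$ and over a fixed set of at most $e^{4Q_s}$ points $y$. The interval $[0,j)$ is a union of dyadic subintervals of $[0,4s)$, at most one of each length. The sum of $g_s(\sigma^iy)$ over a dyadic interval of length $2^{-l}\cdot4s$ is a linear form with
\[
\sum|c_\omega|\le2^{-l}\cdot4s^{2-\alpha}\qquad\text{and}\qquad\max|c_\omega|\le5Q_s\,s^{-\alpha},
\]
the second bound coming from \eqref{e.sep}. There are at most $2^le^{4Q_s}$ such forms. Hence
$\E M_s(X)\le C\sum_{l\ge0}2^{-l/2}\sqrt{Q_s(Q_s+l)}\;s^{1-\alpha}$, which gives the claim.
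\end{proof}

\section{Cutting and gluing periodic orbits}\label{s.surgery}

Until the end of Section~\ref{s.proof}, we fix $\alpha\ge10^4$ and $f_0\in V^\alpha$, and put $f\coloneqq f_0+g$. The letters $C,c$ denote positive constants that depend only on $\alpha$ and $f_0$. We also fix $a_*$ so large that these constants are absorbed by the fixed positive powers of $a_*$ that appear below. Unless stated otherwise, $X$ is an $(n,a)$-container with
\[
a_*\le a\le n,\qquad\text{so that}\qquad a_*\le Q_s\le s\quad\text{for all }s\ge n .
\]

Let $\cM(X)$ be the set of invariant probabilities on $X$, and let $\beta(F)$ be the maximum of $\langle F,\nu\rangle$ over $\cM(X)$. The \emph{loss} of $\nu$ for $F$ is $\beta(F)-\langle F,\nu\rangle$; when $F=f$ we write $\loss(\nu)$. A \emph{loop} is a nonempty word $U$ such that $U^\infty\coloneqq UUU\cdots$ belongs to $X$. If $\nu_U$ is its periodic measure, we put
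\[
\loss(U)\coloneqq\loss(\nu_U),\qquad\cost(U)\coloneqq|U|\loss(U)\ge0 .
\]
For any $r$, a loop $U$ traces a closed walk of length $|U|$ in the de~Bruijn graph whose nodes are the $r$-words.

We say that $f$ is \emph{tame} on $X$ if
\begin{equation}\label{e.tame}
M_s(X)\le J_s\coloneqq Q_s^2\,s^{1-\alpha}\qquad\text{for all scales }s\ge n .
\end{equation}
By Lemma~\ref{l.sup} and Markov's inequality, this fails with probability at most $C/a$, conditionally on $\cF_n$. \emph{In the rest of this section $f$ is assumed to be tame.}

Let $r\ge n$ be a scale. Since $f-A_rf=f_0-A_rf_0+\sum_{s\ge r}g_s$, we have
\begin{equation}\label{e.trunc}
|\langle f-A_rf,\nu\rangle|\le CQ_r^2\,r^{-\alpha}\qquad\text{for all }\nu\in\cM(X).
\end{equation}
If $x,y\in X$ have the same first $j+r$ symbols, then
\begin{equation}\label{e.walters}
|S_jf(x)-S_jf(y)|\le\sum_{k\ge r}\var_kf_0+2\sum_{s\ge r}M_s(X)\le CJ_r,
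\end{equation}
because only the last $2s$ terms of $S_jg_s(x)$ and $S_jg_s(y)$ can differ.

\begin{lemma}[Gluing]\label{l.glue}
Let $x^1,\dots,x^k\in X$ and $j_1,\dots,j_k\ge1$. Suppose that $\sigma^{j_i}x^i$ and $x^{i+1}$ begin with the same $r$-word, indices being taken modulo $k$. Then $U\coloneqq x^1_{[0,j_1)}\cdots x^k_{[0,j_k)}$ is a loop, $U^\infty$ and $x^1$ begin with the same $r$-word, and
\[
\Big|\cost(U)-\sum_iS_{j_i}\big(\beta(f)-f\big)(x^i)\Big|\le CkJ_r .
\]
\end{lemma}

\begin{proof}
The $k$ orbit segments concatenate to a closed walk on $r$-words. So $U^\infty$, read from the start of the $i$-th piece, agrees with $x^i$ for $j_i+r$ symbols. Now use property (a) of containers and \eqref{e.walters}.
\end{proof}

In particular, if the walk of a loop $Z$ visits some $r$-word twice, then it splits there into loops $Z'$ and $Z''$ with
\begin{equation}\label{e.split}
|\cost(Z)-\cost(Z')-\cost(Z'')|\le CJ_r .
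\end{equation}

Let $\mu$ be an ergodic measure that maximizes $f$ on $X$. A \emph{$\mu$-word} is a word whose cylinder has positive measure. For $r\ge n$, let $Y_r\subset X$ be the set of sequences all of whose $r$-words are $\mu$-words.

\begin{lemma}\label{l.aubry}
\leavevmode
\begin{enumerate}
\item Every $\mu$-word is a proper prefix of loops of arbitrarily small cost.
\item If $r\ge2n$ is a scale and $U^\infty\in Y_r$, then $\loss(U)\le Q_r^4\,r^{-\alpha}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Extend the given word $w$ to a $\mu$-word $w'$ whose length is a large scale $r$. By Kac's formula, the sum of $\beta(f)-f$ up to the first return to $[w']$ has integral zero over $[w']$. So it is nonpositive at some point of $X\cap[w']$. Lemma~\ref{l.glue} gives a loop $U$ of cost at most $CJ_r$ with $U^\infty\in[w']$. The loop $U^{|w|+1}$ has $w$ as a proper prefix, and its cost tends to zero as $r\to\infty$.

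(b) Cut $U$ into $k\le1+2|U|/r$ pieces $P_1,\dots,P_k$ of length at most $r/2$. The piece $P_i$, followed by the next $r/2$ symbols of $U^\infty$, is a $\mu$-word. By (a), this word is a prefix of a loop $P_iP_i'$ of cost at most $J_r$. In the graph on $(r/2)$-words, $P_i'$ leads from the end of $P_i$ back to its start. Therefore $U'\coloneqq P_k'\cdots P_1'$ is a loop, and Lemma~\ref{l.glue} gives
\[
\cost(U)\le\cost(U)+\cost(U')\le\sum_i\cost(P_iP_i')+CkJ_r\le CkJ_r .
\]
Divide by $|U|$, which is at least $n/a=r/Q_r$.
\end{proof}

\section{An isolation estimate for nearly maximizing measures}\label{s.isolation}

For a scale $m\ge n$, let $m^+$ be the largest scale not exceeding $mQ_m^{1/100}$. Then
\begin{equation}\label{e.plus}
m^+\ge4m,\qquad Q_{m^+}\le Q_m^{1.01},\qquad(m^+)^{-\alpha}\le Q_m^{-99}\,m^{-\alpha}.
\end{equation}
The last inequality is the reason for assuming $\alpha\ge10^4$.

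Let $D_m$ be the set of words with $2m\le|\omega|<4m$. To a finite signed measure $\rho$ we associate the vector
\[
v_m(\rho)\coloneqq\Big(\sqrt{1-\xi_\omega^2}\;b_\omega\,\langle h_\omega,\rho\rangle\Big)_{\omega\in D_m}.
\]
Let $\zeta=(\cos\psi_\omega)_{\omega\in D_m}$, where the $\psi_\omega$ are uniform angles, independent of each other and of everything else. For a nonempty set $\cN$ of measures, put
\[
\width_m(\cN)\coloneqq\E_\zeta\sup_{\nu\in\cN}\zeta\cdot v_m(\nu)\ \ge0 .
\]
By symmetry and Khintchine's inequality, every vector $v$ satisfies
\begin{equation}\label{e.khin}
\E_\zeta\max(\zeta\cdot v,0)\ge c\,\|v\|_2 .
\end{equation}

The scale $m$ is \emph{good} for $X$ if the following two conditions hold:
\begin{itemize}
\item[(G1)] every $4m$-word has at most $m/2$ prefixes $\omega\in D_m$ with $|\xi_\omega|>1-2^{-20}$;
\item[(G2)] for $d\in\{10,35\}$, the set of $\nu\in\cM(X)$ whose loss for $A_{m^+}f$ is at most $2Q_m^{-2d}m^{-\alpha}$ has $\width_m$ at most $Q_m^{2-d}m^{-\alpha}$.
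\end{itemize}
This event belongs to $\cF_{m^+}$.

\begin{lemma}\label{l.good}
Conditionally on $\cF_n$, the scale $m$ is good with probability at least $1-C/Q_m$.
\end{lemma}

\begin{proof}
Condition (G1) fails with probability at most $2^{4m}2^{2m}2^{-10m}\le1/Q_m$.

For (G2), let $\theta\coloneqq Q_m^{-d}$ and $F\coloneqq A_{m^+}f$, and let $\cN$ be the set in question. For $\omega\in D_m$ put
\[
\xi'_\omega\coloneqq\sqrt{1-\theta^2}\;\xi_\omega+\theta\sqrt{1-\xi_\omega^2}\,\cos\psi_\omega .
\]
The point of the unit sphere $S^2$ with height $\xi_\omega$ and longitude $\psi_\omega$ is uniformly distributed, and $\xi'_\omega$ is its height with respect to another axis. So the $\xi'_\omega$ are again independent and uniform on $[-1,1]$. Let $F'$ be obtained from $F$ by substituting these variables. Then $F'$ has the same law as $F$. Testing $F'$ against the measures in $\cN$, we get
\[
\beta(F')\ge\beta(F)-2\theta^2m^{-\alpha}-\theta^2\sup_{\nu\in\cM(X)}|\langle g_{2m},\nu\rangle|+\theta\sup_{\nu\in\cN}\zeta\cdot v_m(\nu).
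\]
The first supremum is at most $M_{2m}(X)/4m$. Taking expectations and using Lemma~\ref{l.sup}, we find $\E\width_m(\cN)\le C\theta Q_m\,m^{-\alpha}$. Markov's inequality ends the proof.
\end{proof}

Let $\cN_m(d)$ be the set of $\nu\in\cM(X)$ with $\loss(\nu)\le Q_m^{-2d}m^{-\alpha}$. Suppose that $f$ is tame and $m$ is good. By \eqref{e.trunc} and \eqref{e.plus}, $\cN_m(d)$ is contained in the set of (G2). So, using \eqref{e.khin}, for $d\in\{10,35\}$ and $\nu,\nu'\in\cN_m(d)$ we have
\begin{equation}\label{e.iso}
\width_m\cN_m(d)\le Q_m^{2-d}m^{-\alpha},\qquad\|v_m(\nu-\nu')\|_2\le CQ_m^{2-d}m^{-\alpha}.
\end{equation}

In the opposite direction, $v_m$ detects words that one measure uses and another avoids.

\begin{lemma}\label{l.visible}
Assume {\upshape(G1)}. Let $\rho_1,\rho_2$ be positive measures with $\rho_1(\Omega)\le m^{40}$. Suppose there are $k$ different $2m$-words $u$ such that $\rho_1$ has an atom of mass at least $1$ in $[u]$, while $\rho_2[u]\le1/4$. Then
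\[
\|v_m(\rho_1-\rho_2)\|_2\ge c\,m^{-\alpha}\sqrt{km}.
\]
\end{lemma}

\begin{proof}
Fix $u$ and such an atom in $[u]$. For each of the $2m$ prefixes $\omega\in D_m$ of the atom, let $\omega'$ be the next prefix, and let $\omega''$ be the other one-letter extension of $\omega$. If $\rho_1[\omega'']>\frac12\rho_1[\omega']$ then $\rho_1[\omega]>\frac32\rho_1[\omega']$. This can happen for at most $\log_{3/2}m^{40}\le m/2$ prefixes. For the others,
\[
2|\langle h_\omega,\rho_1-\rho_2\rangle|\ge\tfrac12\rho_1[\omega']-\rho_2[u]\ge\tfrac14 .
\]
By (G1), at least $m$ of them also satisfy $|\xi_\omega|\le1-2^{-20}$. Different words $u$ give disjoint sets of coordinates.
\end{proof}

\section{Short orbits and long orbits}\label{s.orbits}

In this section $f$ is tame, $m\ge n$ is a good scale, $r\coloneqq m^+$, and $Q\coloneqq Q_r$.

\subsection{The effect of a short orbit}

\begin{lemma}\label{l.short}
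Suppose that $r$ is also good, and that there is a loop $U$ with
\[
|U|\le rQ^6\qquad\text{and}\qquad\loss(U)\le Q^{-20}r^{-\alpha}.
\]
If $V$ is any loop with $\loss(V)\le Q^{10}r^{-\alpha}$, then every $\mu$-word of length $m$ occurs in $V^\infty$.
\end{lemma}

\begin{proof}
Let $w$ be a $\mu$-word of length $m$. We first find a short loop of small cost that contains it.

Mark the $r$-words of $U^\infty$ that start at the multiples of $r$ in $[0,|U|)$. There are at most $2Q^6$ marked words, and every $2r$-word of $U^\infty$ contains one. By Lemma~\ref{l.aubry}(a), there is a loop of cost at most $J_r$ whose walk on $r$-words starts at a node beginning with $w$. If this walk visits a marked word more than once, split it at two consecutive visits that enclose the starting node, and keep the part through that node. Do this for each marked word in turn. By \eqref{e.split}, we obtain a loop $Z$ with
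\[
\cost(Z)\le CQ^6J_r\le Q^9r^{1-\alpha}.
\]
The word $w$ occurs in $Z^\infty$, and each $2r$-word of $U^\infty$ occurs in $Z^\infty$ at most once in $|Z|$ consecutive positions.

We claim that $|Z|<rQ^{29}$. Otherwise $\nu_U$ and $\nu_Z$ both belong to $\cN_r(10)$. By \eqref{e.sep}, $U^\infty$ has at least $r/Q$ different $2r$-words. Lemma~\ref{l.visible} at scale $r$, applied to $|U|\nu_U$ and $|U|\nu_Z$, gives
\[
\|v_r(\nu_U-\nu_Z)\|_2\ge c\,r^{1-\alpha}Q^{-1/2}/|U|\ge c\,Q^{-6.5}r^{-\alpha}.
\]
This contradicts \eqref{e.iso} and proves the claim. By \eqref{e.plus}, it follows that $|Z|\le mQ_m^{29.3}$.

Since $|Z|\ge r/Q$, we have $\loss(Z)\le Q^{10}r^{-\alpha}$. So, by \eqref{e.plus}, $\nu_Z$ and $\nu_V$ both belong to $\cN_m(35)$. Suppose that $w$ does not occur in $V^\infty$. By \eqref{e.sep}, at least $m/Q_m$ different $2m$-words of $Z^\infty$ contain $w$, and none of them occurs in $V^\infty$. Lemma~\ref{l.visible}, applied to $|Z|\nu_Z$ and $|Z|\nu_V$, gives
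\[
\|v_m(\nu_Z-\nu_V)\|_2\ge c\,m^{1-\alpha}Q_m^{-1/2}/|Z|\ge c\,Q_m^{-30}m^{-\alpha}.
\]
This again contradicts \eqref{e.iso}.
\end{proof}

\subsection{Entropy in the absence of short orbits}

Let $q_k$ be the least period of a periodic point of $Y_k$, and let $H_k\coloneqq-\sum_{|w|=k}\mu[w]\log\mu[w]$.

\begin{lemma}\label{l.long}
If $q_m>mQ_m^5$, then $H_k-H_r\le1/Q$ for all $r\le k\le rQ$.
\end{lemma}

\begin{proof}
The increments of $(H_k)$ are nonincreasing, and $H_r-H_{r-1}$ is the entropy of a Markov measure carried by $Y_r$. So it is enough to prove that
\begin{equation}\label{e.htop}
h_{\mathrm{top}}(Y_r)\le4/(rQ^3).
\end{equation}
We work in the graph whose nodes and arcs are the $r$-words and the $(r+1)$-words of $Y_r$. A walk $P$ with $|P|$ arcs spells a word of length $|P|+r$.

\smallskip
\emph{Step 1: blocks.} Apply property (b) of containers with $t=r/n+1$, and mark the nodes of the form $y_{[n,n+r)}$, where $y$ is one of the resulting points. There are at most $e^{2Q}$ marked nodes, and every walk with $n$ arcs visits one of them. Let $\ell\coloneqq rQ^4$. A \emph{block} is a walk that starts at a marked node and ends at its first visit to a marked node at a time at least $\ell$. The word of a block has length at most $2\ell\le mQ_m^5<q_m$, so \emph{it contains no repeated $m$-word}. By property (b) with $t=\lceil2\ell/n\rceil$ and by \eqref{e.sep}, at most $(a+1)e^{at}\le e^{4Q^5}$ blocks start at a given node.

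Call a block $P$ \emph{flexible} if there is a different walk $P'$ with the same endpoints and $|P'|\le|P|$. A block that is not flexible is determined by its endpoints. Let $p$ be the supremum, over closed concatenations of blocks, of the number of flexible blocks divided by the length. Any concatenation of blocks can be reduced to at most $e^{2Q}$ blocks by deleting closed ones. So if its length is at most $T$, it has at most $T/\ell$ blocks, of which at most $pT+e^{2Q}$ are flexible. Every walk is a concatenation of blocks, up to end pieces of bounded length. Counting concatenations, we obtain
\begin{equation}\label{e.blocks}
h_{\mathrm{top}}(Y_r)\le(2Q+1)/\ell+4Q^5p .
\end{equation}

\smallskip
\emph{Step 2: a detour uses new words.} Let $P$ be flexible, and let $x,x'$ be the words of $P,P'$. The word $x'$ is not a prefix of $x$, since otherwise the last node would occur twice in $x$. Let $e\ge r$ be the first position where they differ.

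We claim that $e<|P'|+m$. If not, the first $m$ symbols of the last node occur in $x$ both at position $|P'|$ and at position $|P|$. Then $|P'|=|P|$, and so $x$ and $x'$ agree from that position on, which is absurd.

Consider the $2m$-words of $x'$ at the positions $i$ with $e-2m<i\le e-m$. These positions are less than $|P'|$. The word at $i$ begins with $x_{[i,i+m)}$ but differs from $x$ at position $e$. As $x$ has no repeated $m$-word, these $m$ words are distinct and none of them occurs in $x$.

\smallskip
\emph{Step 3: flexible blocks are rare.} For a walk $P$, let $\lambda_P\coloneqq\sum_{i<|P|}\delta_{\sigma^iy}$, where $y$ is any sequence beginning with the word of $P$. Since $4m\le r$, the vector $v_m(\lambda_P)$ does not depend on $y$, and it is additive under concatenation. Fix a closed concatenation of blocks $Z$, and define
\[
L(P)\coloneqq\zeta\cdot v_m(\lambda_P-|P|\nu_Z),\qquad\text{so that }L(Z)=0 .
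\]
For a flexible block $P$, apply Lemma~\ref{l.visible} to $\rho_1=\lambda_{P'}+(|P|-|P'|)\nu_Z$ and $\rho_2=\lambda_P$. Step~2 allows $k=m$. By \eqref{e.khin},
\[
\E_\zeta\max\big(L(P')-L(P),0\big)\ge c\,m^{1-\alpha}.
\]
Let $Z'$ be obtained from $Z$ by replacing each flexible block $P$ with $P'$ whenever $L(P')>L(P)$. Then $L(Z')\ge0$ and $|Z'|\le|Z|$, so
\[
\zeta\cdot v_m(\nu_{Z'}-\nu_Z)=L(Z')/|Z'|\ge L(Z')/|Z| .
\]
By Lemma~\ref{l.aubry}(b) and \eqref{e.plus}, $\nu_{Z'}\in\cN_m(35)$. Take the expectation over $\zeta$ and then the supremum over $Z$. This yields $\width_m\cN_m(35)\ge c\,p\,m^{1-\alpha}$. By \eqref{e.iso}, $p\le CQ_m^{-33}/m$. Substituting in \eqref{e.blocks} gives \eqref{e.htop}.
\end{proof}

\section{Proof of almost sure periodicity}\label{s.proof}

\subsection{One step of the renormalization}

To the container $X$ we attach the scales
\[
m_0\coloneqq2n,\qquad m_{j+1}\coloneqq m_j^+,\qquad N\coloneqq m_2 .
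\]
They satisfy $Q_{m_j}\le(2a)^{1.01^j}$; in particular $N/n\le a^{0.03}$ and $Q_N\le a^{1.03}$. A \emph{candidate} is a loop of length at most $na^6$ whose loss for $A_Nf$ is at most $a^5N^{-\alpha}$. The set of candidates is $\cF_N$-measurable.

\begin{lemma}\label{l.none}
Suppose that $f$ is tame, all the scales $m_j$ are good, and there is no candidate. Then $\mu$ is periodic.
\end{lemma}

\begin{proof}
Call an index $j\ge2$ \emph{short} if $q_{m_j}\le m_jQ_{m_j}^5$. For $j\le5$ this bound is less than $na^6$. By Lemma~\ref{l.aubry}(b) and \eqref{e.trunc}, a loop of $Y_{m_j}\subset Y_N$ of that length would be a candidate. So no index $j\le5$ is short.

If no index is short, Lemma~\ref{l.long} gives $H_{m_{j+2}}-H_{m_{j+1}}\le1/Q_{m_{j+1}}$ for all $j\ge2$. Then $(H_k)$ is bounded, so $\mu$ has an atom and, being ergodic, is periodic.

Otherwise let $j\ge6$ be the first short index, and write $(s_1,s_2,s_3)\coloneqq(m_{j-3},m_{j-2},m_{j-1})$. Lemma~\ref{l.long}, applied at $m_{j-4}$, gives
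\[
H_{s_3}-H_{s_1}<\log2 .
\]
Let $U$ be a shortest loop of $Y_{m_j}$, and let $r\in\{s_2,s_3\}$. Then $|U|\le rQ_r^6$ by \eqref{e.plus}. Since $U^\infty\in Y_{r^+}$, Lemma~\ref{l.aubry}(b) and \eqref{e.plus} give $\loss(U)\le Q_r^{-20}r^{-\alpha}$. So Lemma~\ref{l.short} applies for both values of $r$. Together with Lemma~\ref{l.aubry}(b), it shows that for $i=1,2$ every periodic point of $Y_{s_{i+1}}$ contains all the $\mu$-words of length $s_i$.

In particular $q_{s_2}\ge e^{H_{s_1}}$. On the other hand, some cylinder of level $s_3$ has measure at least $e^{-H_{s_3}}$. By Kac's formula some return time to it is at most $e^{H_{s_3}}$, and hence
\[
q_{s_3}\le e^{H_{s_3}}<2q_{s_2}.
\]
Let $V$ be a shortest loop of $Y_{s_3}$. It visits no $(s_2-1)$-word twice, for otherwise it would split into two loops of $Y_{s_2}$. It also contains all the $\mu$-words of length $s_2$. Therefore $\mu=\nu_V$.
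\end{proof}

Now suppose that there is a candidate. Let $U$ be the shortest one, with ties broken lexicographically. If $f$ is tame, then by \eqref{e.trunc},
\begin{equation}\label{e.lossU}
\loss(U)\le2a^5N^{-\alpha}.
\end{equation}
Consider the points of $X$ all of whose $2n$-words occur in $U^\infty$, and none of whose $N$-words has a period less than $2n$. Let $X'$ be the largest set of such points with $\sigma X'=X'$. It is $\cF_N$-measurable.

\begin{lemma}\label{l.next}
If $X'$ is nonempty, then it is an $(N,a^{1/20})$-container. If $f$ is tame and $m_0,m_1$ are good, then $\mu$ is either periodic or carried by $X'$.
\end{lemma}

\begin{proof}
Property (a) of containers is clear, and (c) holds because $N/a^{1/20}\le2n$. For (b), apply Lemma~\ref{l.count} to the first $|U|+2n$ symbols of $U^\infty$. By \eqref{e.sep} we can take $K=a^8$. So the $tN$-words of $X'$ are covered by at most $a^{8(tN/n+1)}\le\exp(ta^{1/20})$ points.

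For the second assertion, \eqref{e.lossU} and \eqref{e.plus} show that Lemma~\ref{l.short} applies with $m=m_0$. Taking $V=U$, we see that all $\mu$-words of length $2n$ occur in $U^\infty$. So $\mu$ is carried by $X'$, unless some $\mu$-word of length $N$ has a period less than $2n$. In that case $Y_{m_1}$ has a periodic point with the same period. By Lemmas~\ref{l.aubry}(b) and \ref{l.short}, this point contains all the $\mu$-words of length $2n$, so there are fewer than $2n$ of them. By the Morse--Hedlund theorem \cite{Lo}, $\mu$ is periodic.
\end{proof}

\subsection{Making the candidate optimal}

The loop $U$ visits no $N$-word twice. Otherwise it would split into two shorter loops over which the sums of $A_Nf$ add exactly, and one of them would be a candidate. So each word $\omega\in D_N$ that occurs in $U^\infty$ is always followed there by the same symbol. Let $e_\omega\coloneqq1$ if that symbol is $0$, and $e_\omega\coloneqq-1$ otherwise. Summing over these words, put
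\[
\phi\coloneqq\sum e_\omega h_\omega,\qquad\eta\coloneqq a^{12}N^{-\alpha-1}.
\]
Then $|\phi|\le N$, we have $\phi=N$ on the orbit of $U^\infty$, and $\phi(x)=0$ if $x_{[0,2N)}$ does not occur in $U^\infty$.

\begin{lemma}\label{l.boost}
If $f$ is tame, then $\nu_U$ maximizes $f+\eta\phi$ on $X$.
\end{lemma}

\begin{proof}
Every ergodic measure on a subshift of finite type is a limit of periodic ones. So it suffices to compare $U$ with a loop $Z$ having a different orbit. Let $K$ be the number of positions modulo $|Z|$ at which the $2N$-word of $Z^\infty$ does not occur in $U^\infty$. Then
\[
|Z|\,\langle\eta\phi,\nu_Z-\nu_U\rangle\le-Ka^{12}N^{-\alpha}.
\]
It remains to show that $\Delta(Z)\coloneqq|Z|\langle f,\nu_Z-\nu_U\rangle$ is at most $Ka^{12}N^{-\alpha}$.

View $Z$ and $U$ as closed walks on $N$-words. Call an arc of $Z$ \emph{foreign} if it is not an arc of $U$. The remaining arcs form maximal \emph{runs}, along which $Z$ follows $U$. The number $K$ counts the foreign arcs and the last $\min(l,N-1)$ arcs of each run of length $l$.

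From each run delete as many full turns of $U$ as possible, and call the resulting loop $Z'$. Each run that is affected has length at least $|U|\ge n/a$, so there are at most $Ka/n$ of them. Also,
\[
|Z'|\le K\max\big(1,|U|/(N-1)\big)\le Ka^6 .
\]
Full turns have $\Delta=0$, and $\Delta(Z')\le|Z'|\loss(U)$. By \eqref{e.split} and \eqref{e.lossU},
\[
\Delta(Z)\le|Z'|\loss(U)+CJ_NKa/n\le K(2a^{11}+CQ_N^3)N^{-\alpha}\le Ka^{12}N^{-\alpha}.\qedhere
\]
\end{proof}

This proof uses only \eqref{e.tame}. It does not require the $\xi_\omega$ to lie in $[-1,1]$.

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{t.main}]
Let $\Pi$ be the event that $f$ has property $\PP$. We will find $c_*>0$ such that, for all large scales $n$,
\begin{equation}\label{e.uniform}
\P(\Pi\mid\cF_n)\ge c_*/2\qquad\text{almost surely.}
\end{equation}
By L\'evy's zero--one law the left side converges to $\chi_\Pi$, and so $\P(\Pi)=1$.

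\smallskip
\emph{The stages.} Put $(n_1,a_1)\coloneqq(n,n)$ and $a_{i+1}\coloneqq a_i^{1/20}$. Let $k$ be the last index with $a_k\ge a_*$. Then $a_k<a_*^{20}$ and $\sum_{i\le k}1/a_i\le2/a_*$. For $i\le k$, let $n_{i+1}$ be the scale $N$ attached to $(n_i,a_i)$. All these numbers are deterministic.

Stage $1$ has the container $X_1\coloneqq\Omega$. If stage $i<k$ is reached, has a candidate, and $X_i'$ is nonempty, then we pass to stage $i+1$ with $X_{i+1}\coloneqq X_i'$. Otherwise we stop. By Lemma~\ref{l.next}, $X_i$ is an $\cF_{n_i}$-measurable $(n_i,a_i)$-container. The same lemma gives the following implication:
\begin{equation}\label{e.back}
\parbox{0.84\textwidth}{if $f$ is tame on $X_i$, the scales $m_0,m_1$ of stage $i$ are good, and $f$ has a periodic maximizing measure on $X_{i+1}$, then it has one on $X_i$.}
\end{equation}

Let $G$ be the event that, at every stage reached, $f$ is tame and all the scales $m_j$ are good. By Lemmas~\ref{l.sup} and \ref{l.good},
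\[
\P(G\mid\cF_n)\ge1-C\sum_{i\le k}1/a_i\ge1/2 .
\]
Let $E$ be the event that stage $k$ is reached and has a candidate. On $G\smallsetminus E$, Lemma~\ref{l.none} or Lemma~\ref{l.next} provides a periodic maximizing measure on the last container reached. So $G\smallsetminus E\subset\Pi$, by \eqref{e.back}.

Write $N\coloneqq n_{k+1}$. Let $E'$ be the part of $E$ on which, at every stage, $m_0$ and $m_1$ are good and the inequalities \eqref{e.tame} hold for the scales $s<N$. Then $E'\in\cF_N$ and $E'\supset G\cap E$. To obtain \eqref{e.uniform}, it is therefore enough to find $c_*\in(0,1)$, independent of $n$, such that $\P(\Pi\mid\cF_N)\ge c_*$ on $E'$.

\smallskip
\emph{The change of probability.} Condition on $\cF_N$ and assume $E'$. Let $U,\phi,\eta$ be those of stage $k$. For the words $\omega$ appearing in $\phi$, put $\tau_\omega\coloneqq e_\omega\eta/b_\omega$. There are $2N|U|\le2N^2a_k^6$ such words, and $|\tau_\omega|\le Ca_k^{12}/N$. So $\sum\tau_\omega^2\le Ca_k^{30}$, and $|\tau_\omega|\le1/3$ if $n$ is large. Let $\tilde\P$ be the probability with density
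\[
R\coloneqq\prod_\omega(1+3\tau_\omega\xi_\omega)
\]
with respect to $\P(\,\cdot\mid\cF_N)$. The second moment of $R$ is $\prod(1+3\tau_\omega^2)$, which is at most a number $C_*$ independent of $n$.

Under $\tilde\P$ the variables $\xi_\omega$ with $|\omega|\ge N$ are still independent, and those appearing in $\phi$ have mean $\tau_\omega$. Thus $\tilde f\coloneqq f-\eta\phi$ has the same form as $f$, with centered coefficients to which Lemma~\ref{l.sup} applies. Hence, with $\tilde\P$-probability at least $1-C\sum1/a_i\ge1/2$, the function $\tilde f$ satisfies \eqref{e.tame} with $J_s/2$ in place of $J_s$, on every $X_i$ and for all scales $s\ge N$. Suppose that this happens.

Then $\tilde f$ is tame on $X_k$, and $A_N\tilde f=A_Nf$. By Lemma~\ref{l.boost}, $\nu_U$ maximizes $f=\tilde f+\eta\phi$ on $X_k$. Next let $i<k$. Adding $\eta\phi$ changes $M_s(X_i)$ only for $s=2N$, and then by at most
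\[
4N^2\eta=4a_k^{12}N^{1-\alpha}\le\tfrac12a_i^2(2N)^{1-\alpha},
\]
because $a_i\ge a_k^{20}$. So $f$ is tame on $X_i$, and \eqref{e.back} shows that $\Pi$ occurs.

We have proved that $\tilde\P(\Pi)\ge1/2$. By the Cauchy--Schwarz inequality, $\P(\Pi\mid\cF_N)\ge1/(4C_*)$ on $E'$. This establishes \eqref{e.uniform}.

\smallskip
\emph{Uniqueness and locking.} Fix a periodic measure $\nu$. Let $\psi$ be the characteristic function of the union of the cylinders of some large level that meet its support. Then $\nu$ is the unique maximizing measure of $\psi$. By the gap criterion \cite[Corollary~4.2]{BZ}, a step function with a unique maximizing measure is locked in $V^\gamma$ for every $\gamma>2$. So if $\nu$ maximizes $f-t\psi$ for some $t>0$, then $f=(f-t\psi)+t\psi$ is locked to $\nu$.

The functions $F$ that are maximized by $\nu$, while no $F-t\psi$ with $t>0$ is, meet each line parallel to $\psi$ at most once. Up to a constant, $\psi$ is a nontrivial finite combination of Haar functions. So by Fubini's theorem $f$ is almost surely not such a function. Since there are only countably many periodic measures, the proof is complete.
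\end{proof}

\section{The limits of almost sure periodicity}\label{s.negative}

\subsection{The transition at $3/2$}

\begin{proof}[Proof of Theorem~\ref{t.transition}]
(a) Fix a periodic point $U^\infty$ of least period $q=|U|$, and a $q$-word $W\ne U$. For $R\ge1$ let $Z_R\coloneqq U^RW$ and
\[
\Delta_R(F)\coloneqq|Z_R|\,\langle F,\nu_{Z_R}-\nu_U\rangle .
\]
It suffices to show that $\sup_R\Delta_R(f_0+g)=\infty$ almost surely. We have $|\Delta_R(F)|\le q\var_0F+\sum_k\var_kF$. So $\Delta_R(f_0)$ is bounded in $R$, and so is each $\Delta_R(h_\omega)$. Thus $\{\sup_R\Delta_R(g)=\infty\}$ is a tail event, and we need only show that it has positive probability.

Let $2q\le k\le R$. Exactly $q$ words $\omega$ of length $k$ occur in $U^\infty$, and each has $|Z_R|\,|\langle h_\omega,\nu_U\rangle|=(R+1)/2$. A word containing $UW$ does not have period $q$. Hence these $q$ words together occur at no more than $(R+1)q-(k-2q)$ positions of a period of $Z_R^\infty$. Summing over them, we get $\sum|\Delta_R(h_\omega)|\ge(k-2q)/2$. So the variance of $\Delta_R(g)$ is at least
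\[
\frac1{12q}\sum_{k=2q}^R(k-2q)^2(k+1)^{-2\alpha},
\]
which tends to infinity since $\alpha\le3/2$. The variable $\Delta_R(g)$ is symmetric, and its fourth moment is at most three times the square of its variance. By the Paley--Zygmund inequality, it exceeds half its standard deviation with probability bounded away from zero. This proves (a).

(b) We first show that for all scales $s$,
\begin{equation}\label{e.full}
\E M_s(\Omega)\le Cs^{3/2-\alpha}\log^2(2s).
\end{equation}
For a scale $p\le s$, let $g_{s,p}$ be the part of $g_s$ formed by the words with least period in $[p,2p)$. Occurrences of such a word are at least $p$ apart. So for $j\le2s$, the sum $S_jg_{s,p}(x)$ is a linear form with $\sum c_\omega^2\le Cs^{3-2\alpha}/p$.

We claim that, as $x$ and $j$ vary, there are at most $\exp(Cp+C\log2s)$ such forms. This is trivial if $p>s/8$. If $p\le s/8$, consider the maximal subintervals of $[0,4s)$, of length at least $s$, on which $x$ has a period less than $2p$. By the Fine--Wilf theorem \cite{Lo}, two of them overlap in fewer than $s/2$ places, so there are at most eight. The form is determined by $j$ and by the following data for each interval: its endpoints, its repeating word, and the symbol after it. This proves the claim. Now \eqref{e.max} and summation over $p$ give \eqref{e.full}.

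If $\alpha>3/2$, the bounds \eqref{e.full} are summable over the scales. Any finite number of coefficients can be small with positive probability. So with positive probability $\sum_sM_s(\Omega)\le1/4$ and $\xi_\varnothing\ge1/2$. On this event, every $x$ beginning with $0^j1$ satisfies
\[
S_{j+1}g(x)-(j+1)g(0^\infty)\le-\xi_\varnothing+2\sum_sM_s(\Omega)\le0 .
\]
So no periodic orbit does better than the fixed point $0^\infty$, which is therefore maximizing.
\end{proof}

\subsection{Rougher deterministic parts}

As in \cite{JLS}, we penalize the distance to a substitution subshift. We choose a substitution for which locally constant functions have bounded discrepancy at their own scale.

\begin{proof}[Proof of Theorem~\ref{t.sharp}]
Let $\tau(0)\coloneqq110100$ and $\tau(1)\coloneqq110010$. The words $\tau^k(0)$ and $\tau^k(1)$ are the \emph{$k$-tiles}. A word is \emph{legal} if it occurs in some tile. Let $K$ be the subshift of sequences all of whose words are legal; every legal word occurs in $K$. We use three facts.
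\begin{itemize}
\item[(i)] In concatenations of $k$-tiles, a word of length $C6^k$ determines its own position modulo $6^k$. Indeed, $11$ occurs only at the start of a $1$-tile, and one argues by induction on $k$. In particular, $K$ has no periodic point.
\item[(ii)] Every legal word of length at most $6^k$ occurs in $\tau^{k+1}(0)$, since $\tau(0)$ contains all four $2$-words.
\item[(iii)] A function of the first $6^{k-2}$ coordinates has the same Birkhoff sum over every $k$-tile in a point of $K$. Indeed, both $(k-1)$-tiles begin with $\tau^{k-2}(1)$, so the sum over one of them does not depend on what follows it. And each $k$-tile contains three of each kind.
\end{itemize}

For a scale $t$, let $K_t$ be the set of sequences whose $t$-words are legal. By (i), (ii) and Lemma~\ref{l.count} with $n=t/2$, it is a $(t,C)$-container (for $t=1$ it is $\Omega$). Let $I_t$ be the set of $x$ for which $x_{[0,t)}$ is not legal, and put
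\[
f_1\coloneqq-\sum_tt^{-\gamma}\chi_{I_t}\in V^\gamma .
\]
Here and below, sums over $s$ and $t$ run over scales. Fix $\mu\in\cM(K)$.

Let $F$ depend on the first $2s$ coordinates, and let $M(F;Y)$ be the maximum of $|S_jF(x)|$ over $x\in Y$ and $j\le2s$. We claim that for some absolute constant $L$ and every invariant probability $\nu$,
\begin{equation}\label{e.claim}
|\langle F,\nu-\mu\rangle|\le C\sum_{t<Ls}\nu(I_{4t})\,M(F;K_t)/t .
\end{equation}
Take the least $k$ with $6^{k-2}\ge2s$, and let $F_0\coloneqq F-\langle F,\mu\rangle$. For $x\in K$, let $u(x)\coloneqq-S_jF_0(x)$, where $j\ge0$ is the first position at which a $k$-tile starts. By (i), $u$ depends on $Cs$ coordinates. Extend it to a step function on $\Omega$ that vanishes on the illegal cylinders. Then $\|u\|_\infty\le CM(F;K)$, and by (iii) the function $\tilde F\coloneqq F_0+u-u\circ\sigma$ vanishes on $K$.

For a fixed scale $L\ge4$, the sum $S_s\tilde F(x)$ depends only on $x_{[0,Ls)}$, and it vanishes if this word is legal. If the word is not legal, let $t<Ls$ be the largest scale such that all its $t$-words are legal. Then it begins a point of $K_t$, so $|S_s\tilde F(x)|\le CM(F;K_t)$. It also contains an illegal $2t$-word, so $\sigma^ix\in I_{4t}$ for some multiple $i<Ls$ of $2t$. The set of such $x$ has measure at most $(Ls/t)\,\nu(I_{4t})$. Since $\langle F,\nu-\mu\rangle=\langle S_s\tilde F,\nu\rangle/s$, we obtain \eqref{e.claim}.

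Apply \eqref{e.claim} to $A_1(g+h)$, to each $g_s$, and to each $A_{2s}h-A_sh$. The last function is bounded by $s^{-\gamma}$. Summing, we get
\[
|\langle g+h,\nu-\mu\rangle|\le C(1+\Xi)\,\langle f_1,\mu-\nu\rangle,\qquad
\Xi\coloneqq\sum_tt^{\gamma-1}\sum_{s>t/L}M_s(K_t).
\]
By Lemma~\ref{l.sup}, $\E M_s(K_t)\le C(1+s/t)s^{1-\alpha}$; for $t>s$ we use $K_t\subset K_s$. So $\E\,\Xi\le C\sum_tt^{\gamma-\alpha}<\infty$. If $\nu$ is periodic then $\langle f_1,\mu-\nu\rangle>0$. Hence, once $B>C(1+\Xi)$, the measure $\mu$ does strictly better than $\nu$ for $Bf_1+g+h$. If $g$ is replaced by $0$, the same argument applies with $\Xi=0$.
\end{proof}

\section{Directions for future research}\label{s.questions}

We conjecture that $g$ has property $\PP$ almost surely for every $\alpha>3/2$. Two obstacles separate our argument from that statement. The first is that the complexity of the new container in Lemma~\ref{l.next} grows with the ratio $N/n$. This ratio must be a small power of $a$, and yet its $\alpha$-th power must absorb all our losses. The second is more basic. In Lemma~\ref{l.long}, the isolation estimate bounds the number of flexible blocks per length $r$ by a multiple of $(r/m)^{1-\alpha/2}$ at best. For $\alpha\le2$ this is not small, and a different mechanism seems to be needed.

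The proof gives no useful bound on the period. Hunt and Ott \cite{HO} predicted an exponential tail for smooth functions. Scale invariance suggests that for the series \eqref{e.g} the tail is a power law instead.

Finally, what are the maximizing measures when $1<\alpha\le3/2$? It would be interesting to know whether they are almost surely carried by a proper subshift, and how fast their block entropies grow.

\end{document}
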